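\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newproof{Proof}{\textbf{Proof}}
\newcommand{\re}{\operatorname{Re}}
\biboptions{sort&compress}
\journal{ }

\begin{document}

\begin{frontmatter}

\title{A short proof of scalable second-order consensus in bounded-degree hierarchical groups with absolute velocity feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hierarchical group is a network of double integrators on a directed acyclic graph with a spanning tree, to which reverse edges are added.
Wang, Liu, Xiao, Xi and Zheng showed that, when neighbor numbers and edge weights are uniformly bounded, the absolute velocity protocol reaches consensus on all such networks with one choice of gains, whereas the relative velocity protocol does not.
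We give a short, self-contained proof with the same ranges of gains.
For the absolute velocity protocol, we examine a single extremal pair of agents and apply a one-line inequality.
No spectral theory of the Laplacian and no consensus criterion are needed.
For the relative velocity protocol, we write down a non-decaying solution on a long ring.
We also obtain a brief proof that all positive gains work for both protocols on an equally weighted directed star with arbitrary reverse edges.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In a pigeon flock, some birds consistently lead and others follow \cite{Nagy2010}.
Such a ranking is modeled by a directed acyclic graph (DAG), and reports sent back up the ranking are modeled by \textit{reverse edges} \cite{Zhang2017}.
Reverse edges can close directed cycles, which may destabilize agents with second-order dynamics.
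It is therefore natural to ask whether control gains can be chosen once and kept while the group grows and its edges change.

Wang, Liu, Xiao, Xi and Zheng \cite{Wang2024} answered this question for networks with uniformly bounded neighbor numbers and edge weights.
Their main result has two halves.
The absolute velocity protocol \cite{Xie2007}, with position gain $\alpha$ and velocity gain $\beta$, always reaches consensus if $\beta^2/\alpha>2\mu$, where $\mu$ bounds the weighted in-degrees.
The relative velocity protocol \cite{Ren2007} fails, for any fixed gains, on a path with one sufficiently long reverse edge.
Their proof of the first half uses the theorem that a spanning tree makes the zero Laplacian eigenvalue simple \cite{Ren2005}, locates the other eigenvalues by Ger\v{s}gorin's theorem, and maximizes a quotient over a disc.
Both halves then invoke the consensus criteria of \cite{Zhu2009,Yu2010}.
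Much of the work lies in these criteria, which require a modal decomposition of the network and a stability test for polynomials with complex coefficients.

Other routes lead to closely related statements.
A model transformation in the spirit of \cite{Lin2008,Qin2011}, which replaces each velocity $v_i$ by $x_i+2v_i/\beta$, turns the absolute velocity protocol into a first-order protocol on twice as many vertices.
This relies on the first-order consensus theorem, and nonnegativity of the new weights calls for the stronger bound $\beta^2/\alpha\geq4\mu$.
The passivity argument of Proskurnikov and Mazo \cite[Theorem~6 and Lemma~11]{Proskurnikov2017} gives the constant $2$ and allows heterogeneous agents, but it assumes strong connectivity, which a hierarchical group may lack; see also \cite{Proskurnikov2026} for recent work on heterogeneous networks.
On directed rings, the constant $2$ appears in \cite[Remark~3]{Parsegov2018}.
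The failure of the relative velocity protocol on long rings is also known from Tegling, Bamieh and Sandberg \cite{Tegling2023}, who use the complex Routh--Hurwitz test, and from earlier work cited there.

This article proves the results of \cite{Wang2024} directly from the equations of motion.
The only outside fact used is that solutions of a linear system decay when all its eigenvalues have negative real parts.
The statements are due to \cite{Wang2024}, and our contribution consists of three proofs:
\begin{itemize}
\item For the absolute velocity protocol with $\beta^2/\alpha>2\mu$, one extremal pair of agents rules out all non-decaying modes of disagreement at once. Neither the zero mode nor graphs that are not strongly connected need separate treatment.
\item For the relative velocity protocol on a path with a long reverse edge to its root, completing a square produces a solution that does not reach consensus.
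\item For an equally weighted directed star with arbitrary reverse edges, subtracting the state of the last agent makes the equations triangular.
\end{itemize}

The ingredients of the first proof are classical.
Inspecting an entry of largest modulus is the idea behind Ger\v{s}gorin's theorem \cite{Horn2012}.
Converting a Laplacian into a stochastic matrix is standard \cite{Olfati2007}, and letting that matrix act on pairs is Doeblin's coupling \cite{Lindvall1992}, closely related to coefficients of ergodicity \cite{Seneta1981}.
The scalar inequality says that a second-order Butterworth filter has gain at most one, and gain bounds of this kind have long been used for consensus, for example in \cite{Lee2006}.
The simplification comes from applying them together to the pairwise differences, with ties broken by the ranking.

Sections \ref{sec:pre} and \ref{sec:problem} describe the graphs and the dynamics, Section \ref{sec:main} contains the proofs, and Section \ref{sec:end} summarizes them.

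\vspace{10pt}
\noindent\textbf{Notations}:
We write $\mathbf{j}$ for the imaginary unit, $\re z$ and $|z|$ for the real part and modulus of $z\in\mathbb{C}$, and $I_n$ for the identity matrix of order $n$.

\section{Preliminaries}\label{sec:pre}

A weighted directed graph on the vertices $1,\dots,n$, $n>2$, is given by weights $a_{ij}\geq0$ with $a_{ii}=0$.
There is an edge from $j$ to $i$, along which agent $i$ observes agent $j$, exactly when $a_{ij}>0$.
The Laplacian $\mathcal{L}$ is defined by $(\mathcal{L}x)_i=\sum_j a_{ij}(x_i-x_j)$.
The graph has a spanning tree if some vertex, called a root, has a directed path to every other vertex.

\begin{definition}[\cite{Zhang2017,Wang2024}]
Take a DAG with a spanning tree, numbered so that every edge goes from a smaller to a larger number.
An added edge from a larger to a smaller number is a reverse edge.
The DAG together with any set of reverse edges is a mixed graph $\bar{\mathcal{G}}_n$.
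\end{definition}

From now on, $a_{ij}$ and $\mathcal{L}$ refer to the mixed graph.
A vertex $j$ with $a_{ij}>0$ is a \textit{superior neighbor} of $i$ if $j<i$, and an \textit{inferior neighbor} if $j>i$.
A \textit{mixed graph family} $\{\bar{\mathcal{G}}_n\}$ is a sequence of mixed graphs of increasing size, not necessarily nested.

\begin{assumption}[\cite{Wang2024}]\label{ass}
There are constants $\zeta,\xi,\bar a,\bar a_r$, independent of $n$, such that every vertex has at most $\zeta$ superior and at most $\xi$ inferior neighbors, the edges of the DAG have weights at most $\bar a$, and the reverse edges have weights at most $\bar a_r$.
\end{assumption}

With $\mu=\zeta\bar a+\xi\bar a_r$, Assumption \ref{ass} gives
\begin{equation}\label{eq:degree}
\sum_j a_{ij}\leq\mu\quad\text{for every } i.
\end{equation}
No edge of the DAG enters vertex $1$, so this vertex is its root, and every other vertex is entered by an edge of the DAG. Hence
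\begin{equation}\label{eq:parent}
\text{for every } i>1 \text{ there is } p<i \text{ with } a_{ip}>0.
\end{equation}

A \textit{mode} of a linear system $\ddot y+B\dot y+Cy=0$ with constant square matrices $B,C$ is a solution $e^{st}z$, where $s\in\mathbb{C}$ and $z$ is a nonzero complex vector.
We use the following textbook fact: \textit{if every mode has $\re s<0$, then $y(t)\to0$ and $\dot y(t)\to0$ for every solution.}
Indeed, the exponents $s$ are exactly the eigenvalues of the first-order system for $(y,\dot y)$, whose eigenvectors have the form $(z,sz)$.

\section{Problem statement}\label{sec:problem}

The agents have real positions $x_i$ and velocities $v_i$, and obey
\begin{equation}\label{eq:group}
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad i=1,\dots,n.
\end{equation}
For gains $\alpha,\beta>0$, the absolute velocity protocol is, in vector form,
\begin{equation}\label{eq:abs}
u=-\alpha\mathcal{L}x-\beta v,
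\end{equation}
and the relative velocity protocol is
\begin{equation}\label{eq:rel}
u=-\alpha\mathcal{L}x-\beta\mathcal{L}v.
\end{equation}
\textit{Second-order consensus} means that $x_i(t)-x_k(t)\to0$ and $v_i(t)-v_k(t)\to0$ as $t\to\infty$, for all $i,k$ and all initial states.

\begin{definition}[\cite{Wang2024}]
A protocol achieves scalable second-order consensus on a mixed graph family if one pair of gains yields second-order consensus on all graphs of the family.
It achieves completely scalable second-order consensus if this is so for every mixed graph family satisfying Assumption \ref{ass}.
\end{definition}

The problem is to decide which of \eqref{eq:abs} and \eqref{eq:rel} has the latter property.

\section{Main results}\label{sec:main}

The theorems are numbered as in \cite{Wang2024}, and their statements include the ranges of gains obtained in the proofs there.
We begin with the absolute velocity protocol.

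\begin{theorem}\label{thm:abs}
Under Assumption \ref{ass}, group \eqref{eq:group} with protocol \eqref{eq:abs} reaches second-order consensus on every mixed graph whenever
\[
\beta^2/\alpha>2\mu=2(\zeta\bar a+\xi\bar a_r).
\]
In particular, the absolute velocity protocol achieves completely scalable second-order consensus.
\end{theorem}

\begin{Proof}
Put $c=\beta^2/2>\alpha\mu$ and $W=[w_{ij}]=I_n-(\alpha/c)\mathcal{L}$.
The rows of $W$ sum to one, its entries are nonnegative, and its diagonal is positive by \eqref{eq:degree}.
The closed loop is $\ddot x+\beta\dot x+cx=cWx$, so the differences $y_{ik}=x_i-x_k$ satisfy
\begin{equation}\label{eq:pairs}
\ddot y_{ik}+\beta\dot y_{ik}+cy_{ik}=c\sum_{j,l}w_{ij}w_{kl}\,y_{jl}.
\end{equation}
Regard this as a linear system in the unknowns $y_{ik}$, $i>k$, with the conventions $y_{ki}=-y_{ik}$ and $y_{ii}=0$.
It suffices to show that each of its modes $y_{ik}=e^{st}z_{ik}$ has $\re s<0$.

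Let $M=\max_{j,l}|z_{jl}|>0$.
Among the pairs $i>k$ with $|z_{ik}|=M$, choose one with $i+k$ smallest.
By \eqref{eq:parent}, there is $p<i$ with $w_{ip}>0$.
Then $|z_{pk}|<M$, by minimality if $p\neq k$ and trivially if $p=k$.
The weights $w_{ij}w_{kl}$ in \eqref{eq:pairs} sum to one, and $z_{pk}$ has the positive weight $w_{ip}w_{kk}$. Therefore
\begin{equation}\label{eq:strict}
|s^2+\beta s+c|\,M\leq c\sum_{j,l}w_{ij}w_{kl}\,|z_{jl}|<cM.
\end{equation}
But if $\re s\geq0$, then $|s+\beta|\geq\beta$ and $\re(s^2+\beta s)\geq-|s|^2$, so
\begin{equation}\label{eq:scalar}
|s^2+\beta s+c|^2=|s|^2|s+\beta|^2+2c\re(s^2+\beta s)+c^2\geq(\beta^2-2c)|s|^2+c^2=c^2.
\end{equation}
This contradicts \eqref{eq:strict}. \qed
\end{Proof}

\begin{remark}
The common motion of the group is absent from \eqref{eq:pairs}.
For this reason $s=0$ is excluded along with the rest of the closed right half-plane, and the multiplicity of the zero Laplacian eigenvalue never arises.
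The graph enters only through \eqref{eq:degree} and \eqref{eq:parent}.
The proof thus applies to any directed graph with a spanning tree and weighted in-degrees at most $\mu$, once its vertices are numbered in order of distance from a root.
\end{remark}

For the relative velocity protocol we use the example of \cite{Wang2024}.
Let $\bar P_{n,m}$, $3\leq m\leq n$, be the path $1\to2\to\dots\to n$ with one reverse edge from $m$ to $1$, all weights being one.
These graphs satisfy Assumption \ref{ass} with $\zeta=\xi=\bar a=\bar a_r=1$.

\begin{theorem}\label{thm:rel}
Group \eqref{eq:group} with protocol \eqref{eq:rel} fails to reach second-order consensus on $\bar P_{n,m}$ whenever
\begin{equation}\label{eq:long}
\cot^2(\pi/m)\geq2\beta^2/\alpha.
\end{equation}
In particular, the relative velocity protocol does not achieve completely scalable second-order consensus.
\end{theorem}

\begin{Proof}
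Agents $1,\dots,m$ form a directed ring and observe no other agents.
Let $\eta=e^{2\pi\mathbf{j}/m}$.
The functions $x_i=\eta^{-i}e^{st}$, $1\leq i\leq m$, solve their equations if $s^2=(\eta-1)(\beta s+\alpha)$.
For $s\neq0$, completing the square in $1/s$ shows that this is equivalent to
\begin{equation}\label{eq:square}
\Big(\beta+\frac{2\alpha}{s}\Big)^2=\Delta,
\qquad\text{where }\ \Delta=\beta^2+\frac{4\alpha}{\eta-1}=\beta^2-2\alpha-2\mathbf{j}\alpha\cot\frac{\pi}{m}.
\end{equation}
By \eqref{eq:long}, $|\Delta|^2\geq(\beta^2-2\alpha)^2+8\alpha\beta^2=(\beta^2+2\alpha)^2$.
Let $r$ be a square root of $\Delta$ with $\re r\geq0$.
Then $2(\re r)^2=|\Delta|+\re\Delta\geq2\beta^2$, and $r\neq\beta$ because $\re\Delta<\beta^2$.
Hence $s=2\alpha/(r-\beta)$ solves \eqref{eq:square} and has $\re s\geq0$, so $x_1-x_2$ does not tend to zero.
The real or the imaginary part of this solution violates consensus, whatever the initial states of the other agents.

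For fixed gains, \eqref{eq:long} holds for all large $m$.
Thus no gains work on a family $\{\bar P_{n,m(n)}\}$ with $m(n)$ unbounded. \qed
\end{Proof}

\begin{remark}
Giving all edges of $\bar P_{n,m}$ a common weight $\rho>0$ amounts to replacing $(\alpha,\beta)$ by $(\rho\alpha,\rho\beta)$.
Complete scalability therefore fails for any prescribed constants $\zeta,\xi\geq1$ and $\bar a,\bar a_r>0$.
\end{remark}

Passing to differences also shortens the proof of the remaining theorem of \cite{Wang2024}.
Let $\bar S_n$ consist of edges of a common weight $\rho>0$ from vertex $1$ to all other vertices, together with reverse edges of arbitrary number and positive weights.
Assumption \ref{ass} is not imposed here.

\begin{theorem}\label{thm:star}
For all $\alpha,\beta>0$, group \eqref{eq:group} reaches second-order consensus on $\bar S_n$ under each of the protocols \eqref{eq:abs} and \eqref{eq:rel}.
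In particular, both achieve scalable second-order consensus on $\{\bar S_n\}$.
\end{theorem}

\begin{Proof}
For every $i$ we have $(\mathcal{L}x)_i=\rho(x_i-x_1)+\sum_{j>i}a_{ij}(x_i-x_j)$.
For $i<n$, put $y_i=x_i-x_n$ and $\tau_i=\rho+\sum_{j>i}a_{ij}>0$. Then
\[
(\mathcal{L}x)_i-(\mathcal{L}x)_n=\tau_iy_i-\sum_{i<j<n}a_{ij}y_j=:(Ty)_i,
\]
so $\ddot y+\beta\dot y+\alpha Ty=0$ under \eqref{eq:abs}, and $\ddot y+\beta T\dot y+\alpha Ty=0$ under \eqref{eq:rel}.
Given a mode $e^{st}z$, take the largest $i$ with $z_i\neq0$.
Row $i$ gives $s^2+\beta s+\alpha\tau_i=0$ or $s^2+\beta\tau_is+\alpha\tau_i=0$, respectively.
Both quadratics have positive real coefficients, so $\re s<0$. \qed
\end{Proof}

\section{Conclusion}\label{sec:end}

We have reproved the scalability results of \cite{Wang2024}, with the same ranges of gains, using only the eigenvalue test for linear differential equations.
With bounded neighbor numbers and weights and $\beta^2/\alpha>2\mu$, the absolute velocity protocol drives each pairwise difference by an average of pairwise differences.
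The ranking makes this average strictly smaller at an extremal pair, and by \eqref{eq:scalar} a non-decaying mode cannot make up the loss.
For the relative velocity protocol with any fixed gains, every sufficiently long directed ring carries an explicit wave that does not decay.

\end{document}
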